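# Sorted Quasi-Monte Carlo Simulation of Stiff Markov Chains: the Optimal Time-Uniform Exponent Is 4/5 under Bounded Local Divergence

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the quasi-Monte Carlo method in which $L$ copies of a Markov chain are sorted before each step. We consider chains with at most $N$ states and local divergence at most $K$, for fixed $N\ge3$ and $K\ge4$. For suitable $K$, this class contains all lazy chains whose stationary probabilities exceed a given positive bound, however small their spectral gap. We prove that every $(t,2)$-sequence admissible for the method gives an error $O(L^{-1/2}\log L)$, uniformly in time and over the class, and that the exponent $1/2$ is sharp for some such sequences. When $L$ is a power of 2, we prove the existence of inputs, depending only on $L$, which give $O(L^{-4/5}\log^8L)$. No choice of inputs gives $o(L^{-4/5})$. For irreducible continuous time chains, the upper bounds hold uniformly over all uniformization rates that are at least twice the largest exit rate.

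**Key words:** Markov Chains, Quasi-Monte Carlo, Discrepancy, Uniformization

## 1 Introduction

This paper concerns the long-time accuracy of the quasi-Monte Carlo (QMC) method of Lécot and Tuffin [LT04]. The method advances $L$ copies of a Markov chain together. At each step the copies are sorted by state, and their inputs are taken from the next $L$ points of a two-dimensional sequence.

We begin with the notions involved [Nie92]. A *$b$-adic interval* has the form $[ab^d,(a+1)b^d)$ with $a,d\in\mathbb Z$, and a *$b$-adic block* is the set of integers in such an interval with $d\ge0$. A set of $b^q$ points of $[0,1)^2$ is a *$(t,q,2)$-net in base $b$* if every product of $b$-adic intervals in the square with area $b^{t-q}$ contains $b^t$ of them. A *$(t,2)$-sequence* is one in which, for every $q>t$, each $b$-adic block of $b^q$ indices gives such a net.

Under a condition satisfied by monotone chains, the error after $n$ steps is bounded in [LT04] by $O(nL^{-1/2})$. An experiment there shows no growth with $n$. The proof uses only that the points of each step form a net, although a $(t,2)$-sequence also balances different steps against one another. We ask what this balance in time is worth, and what the best possible inputs achieve. The question matters for *stiff* chains, some of whose transition probabilities are far below $1/L$ and cannot be resolved in one step. Uniformization with a large rate produces such chains.

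We answer it for chains with a bounded number of states and bounded local divergence, as defined in Section 2. Neither monotonicity nor a lower bound on the spectral gap is assumed. On this class, $(t,2)$-sequences guarantee the exponent $1/2$ at all times, and the best exponent over all inputs is $4/5$.

Later work on the method mostly randomizes the points independently at each step [LLT08, GC15, DDPZ26]. Its error bounds concern a fixed horizon or rely on a contraction. The closest time-uniform result that we know is Gerber's [Ger25]: an almost sure bound $L^{-1/2}$, up to logarithms, for a linear Gaussian model that forgets its initial law exponentially fast. On our class, independently scrambled nets do not improve on the Monte Carlo rate (Proposition 4).

Our condition on the chain is a weighted form of the local divergence of Rabani, Sinclair and Wanka [RSW98]. The lower bound adapts Beck's Fourier method [BC87] and the $L^{1/5}$ bound of Bilyk and Mastrianni [BM22] for rectangles with restricted rotations. Anisotropic point sets attaining that exponent in mean square, for planar problems, appear in [BT21, Ber24]. We need in addition to control all times and all scales of the input at once, and the feedback of the error on the ranks. We use the following known results.

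**Lemma 1**

(i) [BD87] *If $\sum_{s\ge0}a_sz^s$ is a rational function of degree at most $N$, bounded by $M$ in the unit disc, then $\sum_s|a_s|\le(2N+1)M$.*

(ii) [BF81] *If each element of a finite set lies in at most $d$ of some given subsets, there is a two-colouring under which the two colour counts of each subset differ by at most $2d$.*

(iii) [BDGL19] *For vectors $v_i$ of Euclidean norm at most 1, there are random signs $\chi_i$ such that $\mathbb E\exp\langle y,\sum_i\chi_iv_i\rangle\le\exp(20|y|^2)$ for all $y$.*

Section 2 describes the method and states the theorem. Section 3 reduces the error to a discrepancy and treats $(t,2)$-sequences. Section 4 constructs the optimal inputs. Section 5 deals with continuous time chains, one of which gives the lower bounds, and Section 6 concludes. The letters $C,c$ denote positive constants, which are absolute unless a dependence is stated.

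## 2 The Method

Let $P=(p(i,j))$ be a transition matrix on $E=\{1,\dots,N\}$. We write $\delta_i$ for the unit row vector at $i$, $\|\cdot\|$ for the $\ell^1$ norm, and $\nu\{<j\}=\sum_{i<j}\nu\{i\}$. Put
$$I_{i,j}:=\Big[\sum_{h<j}p(i,h),\sum_{h\le j}p(i,h)\Big).$$

A *driver* is an array $\mathbf u=(u_{n,\ell})$ of numbers in $[0,1)$, indexed by the steps $n\ge0$ and the *ranks* $0\le\ell<L$. One step of the method has two parts.

- Relabel the states so that $i_0^n\le\dots\le i_{L-1}^n$.
- Define $i_\ell^{n+1}$ by $u_{n,\ell}\in I_{i_\ell^n,\,i_\ell^{n+1}}$.

In [LT04], $L=b^q$ and the driver comes from a $(t,2)$-sequence $(\mathbf x_p)$ in base $b$ through
$$u_{n,\lfloor Lx_{p,1}\rfloor}=x_{p,2},\qquad nL\le p<(n+1)L.$$
The sequence is required to be *admissible*: for each $n$, the $L$ ranks $\lfloor Lx_{p,1}\rfloor$ are distinct. This is automatic when $t=0$.

Let $\mu^n:=L^{-1}\sum_\ell\delta_{i^n_\ell}$ and
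$$\mathrm{Err}(\mathbf u,P):=\sup_{\mu^0}\ \sup_{n\ge0}\|\mu^n-\mu^0P^n\|,$$
where $\mu^0$ runs over all initial configurations of $L$ copies. Approximating an arbitrary initial law by some $\mu^0$ adds at most $N/L$ to the error.

The *local divergence* of $P$ is
$$\Psi(P):=\max_i\sum_{s\ge0}\sum_jp(i,j)\,\|(\delta_j-\delta_i)P^s\|.$$
Let $\mathcal P(N,K)$ be the set of transition matrices with at most $N$ states and $\Psi(P)\le K$. Write $\mathrm{Err}_{N,K}(\mathbf u)$ for the supremum of $\mathrm{Err}(\mathbf u,P)$ over this set.

**Theorem 1** *Let $N\ge3$ and $K\ge4$.*

(a) *For $L=b^q$, $q\ge1$, every admissible $(t,2)$-sequence in base $b$ gives*
$$\mathrm{Err}_{N,K}(\mathbf u)\le C(N,K,t,b)\,L^{-1/2}\log L.$$
*For $L=2^q$ with $q$ even and large, some $(0,2)$-sequence in base 2 gives $\mathrm{Err}_{N,K}(\mathbf u)\ge cL^{-1/2}$.*

(b) *For $L=2^q$, $q\ge1$, there is a driver, depending only on $L$, such that*
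$$\mathrm{Err}_{N,K}(\mathbf u)\le C(N,K)\,L^{-4/5}(\log L)^8.$$

(c) *For all large $L$, every driver satisfies $\mathrm{Err}_{N,K}(\mathbf u)\ge cL^{-4/5}$.*

Every irreducible aperiodic chain has finite local divergence. The following auxiliary lemma shows that slow mixing alone does not make it large.

**Lemma 2** *If $p(i,i)\ge1/2$ for all $i$, and $P$ has a stationary law $\pi$ with $\min_i\pi\{i\}\ge\kappa>0$, then $\Psi(P)\le6N^3/\kappa$.*

*Proof.* Let $N\ge2$ and write $P=(I+P_0)/2$. The flow $\pi\{x\}P_0(x,y)$ is a nonnegative combination of simple cycles. So the numerical range of $P_0$ in $L^2(\pi)$ lies in the convex hull of the roots of unity of order at most $N$. If $\omega$ is such a root, then $\lambda=(1+\omega)/2$ satisfies $|1-\lambda|\le N(1-|\lambda|)$. This inequality defines a convex set, so it holds on the numerical range of $P$. For such $\lambda$ and $|z|<1$,
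$$|1-z|\le|1-z\lambda|+|1-\lambda|\le(N+1)|1-z\lambda|.$$
Hence $(1-z)(I-zP)^{-1}$ has norm at most $N+1$ in $L^2(\pi)$, which bounds its diagonal entries. Any other entry is the diagonal entry of its column times a first passage generating function, so it obeys the same bound. Lemma 1(i) gives
$$\sum_s\|\delta_xP^s(P-I)\|\le N(N+1)(2N+1)\le6N^3 .$$

For a real function $f$ and a state $i$, put $\varphi=|f-f(i)|$. Then $(P-I)\varphi\ge-|(P-I)f|$ and $\pi(P-I)\varphi=0$. Therefore
$$\pi\{i\}\sum_jp(i,j)|f(j)-f(i)|=\pi\{i\}\,(P-I)\varphi(i)\le\sum_x\pi\{x\}\,|(P-I)f(x)|.$$
Apply this to each column of $P^s$, and sum over the columns and over $s$. □

## 3 Convergence

Let $P\in\mathcal P(N,K)$. Since $\delta_i(P-I)=\sum_jp(i,j)(\delta_j-\delta_i)$, every row vector $v$ satisfies
$$\sum_{s\ge0}\|vP^s(P-I)\|\le K\|v\|,\qquad\|vP^n(P-I)\|\le\frac{K\|v\|}{n+1}.\tag{1}$$
The second bound holds because the terms of the sum are nonincreasing.

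A *curve* of $P$ is a sequence $\gamma(n)=L\,(\nu P^n)\{<j\}+y$, where $\nu$ is a distribution, $1\le j\le N+1$ and $y\in\mathbb R$. A *window* is a finite set $W$ of consecutive steps. For an interval $J\subset[0,1)$ and any real sequence $\gamma$, define
$$D(W,J,\gamma):=\sum_{n\in W}\ \sum_{0\le\ell<L,\ \ell<\gamma(n)}\big(1_J(u_{n,\ell})-|J|\big).$$
If $\gamma_-\le\gamma\le\gamma_+$ on $W$, then
$$|D(W,J,\gamma)|\le\max_\pm|D(W,J,\gamma_\pm)|+|J|\sum_{n\in W}\big(\gamma_+(n)-\gamma_-(n)+1\big).\tag{2}$$
Let $D^\star$ be the supremum of $|D(W,J,\gamma)|$ over all curves of $P$ and all $W,J$ with $|W||J|\le1$.

**Proposition 1** *For every driver, $L\,\mathrm{Err}(\mathbf u,P)\le(145K)^{2N^2}(D^\star+1)$.*

*Proof.* Put $e_n=L(\mu^n-\mu^0P^n)$ and $R_n(j)=L\mu^n\{<j\}$. An *arc* is a pair $a=(i,j)$ with $i\ne j$ and $p_a:=p(i,j)>0$. Define
$$\epsilon_a(n):=\sum_{R_n(i)\le\ell<R_n(i+1)}\big(1_{I_{i,j}}(u_{n,\ell})-p_a\big),\qquad g_a(s):=(\delta_j-\delta_i)P^s,$$
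both extended by zero to negative arguments. From $e_{n+1}=e_nP+\sum_a\epsilon_a(n)g_a(0)$ we get
$$e_n=\sum_ar_a(n),\qquad r_a(n):=\sum_{s\ge0}\epsilon_a(n-1-s)g_a(s).$$
By the definition of $\Psi$ and by (1),
$$\sum_s\|g_a(s)\|\le K/p_a,\qquad\sum_s\|g_a(s)-g_a(s-1)\|\le4K.$$

Put $\theta=(145K)^{-N^2}$ and give each arc its own time scale $w_a=\lceil\theta/p_a\rceil$. Then $p_aw_a\le1$, and $p_aw_a\le2\theta$ if $w_a\ge2$. Let
$$M_a:=\sup_{|W|\le w_a}\Big|\sum_{n\in W}\epsilon_a(n)\Big|\le Lw_a,\qquad M:=\sum_aM_a .$$

Cut the sum defining $r_a(n)$ into groups of $w_a$ consecutive terms. By Abel summation, each group contributes at most $M_a$ times the sum of the minimum of $\|g_a\|$ and twice the variation of $g_a$ on that group. Hence
$$\|r_a(n)\|\le M_a\Big(\frac K{p_aw_a}+8K\Big)\le\frac{9KM_a}\theta.\tag{3}$$
For $0\le n'-n\le w_a$ there is a better bound on the increment:
$$\|r_a(n')-r_a(n)\|=\Big\|\sum_{s\ge0}\Big(\sum_{m=n-s}^{n'-1-s}\epsilon_a(m)\Big)\big(g_a(s)-g_a(s-1)\big)\Big\|\le4KM_a.\tag{4}$$

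Let $\omega_a$ be the supremum of $\|e_{n'}-e_n\|$ over $|n'-n|<w_a$, so that $\omega_a=0$ if $w_a=1$. Using (4) for the arcs $a'$ with $w_{a'}\ge w_a$, and (3) for the others, we obtain
$$\omega_a\le4KM+\frac{18K}\theta\sum_{a':\,w_{a'}<w_a}M_{a'}.$$
On a window of length at most $w_a$ starting at $n_0$, the sequence $R_n(j)$ lies between the two curves $L(\mu^0P^n)\{<j\}+e_{n_0}\{<j\}\pm\omega_a$. Applying (2) to $R_n(i)$ and $R_n(i+1)$ gives $M_a\le2(D^\star+1)+8\theta\omega_a$. Thus
$$M_a\le B+144K\sum_{a':\,w_{a'}<w_a}M_{a'},\qquad B:=2(D^\star+1)+32K\theta M.$$

This system is triangular once the arcs are ordered by $w_a$. There are at most $N^2$ arcs, so
$$M\le\frac{(145K)^{N^2}}{144K}B=\frac{D^\star+1}{72K\theta}+\frac29M .$$
Hence $M\le(D^\star+1)/(56K\theta)$, and (3) completes the proof. □

**Corollary 1** *The upper bound of Theorem 1(a) holds.*

*Proof.* Constants here may depend on $t$ and $b$. Let $W$ and $A$ be $b$-adic blocks of steps and of ranks. If $|W||A|>b^t$, each $b$-adic subinterval of $[0,1)$ of length $b^t/(|W||A|)$ contains exactly $b^t$ of the inputs indexed by $W\times A$. So in all cases, the number of these inputs in any interval $J$ is within $2b^t$ of $|W||A||J|$.

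An initial segment of ranks is a union of $O(q)$ blocks. Any window $W$ lies between two unions of $O(q)$ blocks whose sizes differ by at most $2|W|/L$. Therefore $|D(W,J,\gamma)|\le Cq^2$ for constant $\gamma$, whenever $|W||J|\le1$.

By (1), a curve has total variation at most $KL$. We can thus cut $W$ into at most $KL/h+1$ windows on which the curve oscillates by at most $h$. By (2),
$$D^\star\le Cq^2(KL/h+1)+h+1.$$
Take $h=q\sqrt L$ and apply Proposition 1. □

## 4 An Optimal Driver

In this section $L=2^q$ with $q$ large. By (1), the curves have bounded slope, after rescaling, on each dyadic range of times. We place the inputs that fall in a dyadic interval near about $k$ lines of the (step, rank) plane, steeper than any curve. Crossing these lines will cost about $\sqrt k$, and concentrating the inputs on them about $L/k^2$. This leads to $k\approx L^{2/5}$.

### 4.1 Reduction to one epoch

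For $T=1,2,4,\dots$, the *epoch* $T$ consists of the steps $n=T-1+m$ with $0\le m<T$. Put $\sigma=qL/T$ and let $\Delta$ be the forward difference. A *$T$-curve* is a sequence $\gamma(m)=L(\nu R^m)\{<j\}+y$, where $R$ is any stochastic matrix of order at most $q$, such that
$$\sup_{m\ge0}|\Delta\gamma(m)|\le\sigma/2,\qquad\sum_{m\ge0}|\Delta^2\gamma(m)|\le\sigma.\tag{5}$$
Suppose that $q\ge\max(N,K^2)$. Then every curve of a matrix in $\mathcal P(N,K)$, read from step $T-1$ on, is a $T$-curve. Indeed (1) bounds the two quantities in (5) by $KL/T$ and $K^2L/T$.

Given integers $\tau_\ell\in[0,LT)$, a power of two $Q\le LT$ and a residue $r$, call $(m,\ell)$ a *hit* if $m\equiv\tau_\ell+r\pmod Q$. Define
$$D_Q(W,r,\gamma):=\sum_{m\in W}\ \sum_{0\le\ell<L,\ \ell<\gamma(m)}\big(1\{(m,\ell)\text{ is a hit}\}-1/Q\big).$$
Inequality (2) holds for $D_Q$, with $1/Q$ in place of $|J|$.

**Proposition 2** *For every $T$ there are $\tau_0,\dots,\tau_{L-1}$ such that*
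$$|D_Q(W,r,\gamma)|\le D_1:=CL^{1/5}q^6$$
*for all $Q$ and $r$, all $T$-curves $\gamma$, and all windows $W\subset[0,T)$ with $|W|\le Q$.*

*Proof of Theorem 1(b), given Proposition 2.* Since the error is at most 2, we may assume that $q$ is large in terms of $N$ and $K$. Let $\phi$ be the radical inverse function in base 2. In the epoch $T$, put
$$u_{T-1+m,\ell}:=\phi\big((m-\tau_\ell)\bmod LT\big)+\frac1{2LT}.$$

First let $J$ be dyadic of length $1/Q$, and let $W$ be any window with $|W|\le Q$. In an epoch with $LT\ge Q$, the inputs in $J$ are exactly the hits for some $r$. At most $q+3$ such epochs meet $W$, since all but the first and last are contained in $W$ and so have $Q/L\le T\le Q$.

The epochs with $LT<Q$ contribute at most 1 to the sum of the terms $|J|$. Their inputs are odd multiples of $1/(2LT)$, and can lie in $J$ only at its left endpoint. This occurs for at most one $T$. For that $T$ it occurs at most $D_1+1$ times, by Proposition 2 with modulus $LT$. Hence $|D(W,J,\gamma)|\le CqD_1$.

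An arbitrary $J$ with $|W||J|\le1$ is a union of $O(q)$ dyadic intervals and two remainders, each contained in a dyadic interval of length at most $1/(L|W|)$. Thus $D^\star\le Cq^2D_1$, and Proposition 1 applies. □

### 4.2 A rounding lemma

The next lemma combines Lemma 1(iii) with the standard device of repeated halving [Mat99].

**Lemma 3** *Let a finite set be partitioned into groups, and let $\rho$ be a nonnegative weight with total 1 on each group. Let $\mathcal B$ be a family of subsets such that each element lies in at most $d$ of them. Let $\mathcal S$ be a family of subsets, each of which is a disjoint union of at most $M$ members of $\mathcal B$ and one set of weight at most $M$. Then one can select one element from each group so that each $S\in\mathcal S$ contains*
$$\rho(S)+O\big(\sqrt{M\lambda}+\lambda\big)$$
*selected elements, where $\lambda=(d+1)\log(2|\mathcal S|)$.*

*Proof.* By approximation, we may assume that the weights are multiples of $2^{-j_0}$. Duplicating elements, we may assume that each group has $2^{j_0}$ elements of equal weight.

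Suppose that $2^j$ elements survive in each group, and give each the weight $2^{-j}$. Pair them within groups. To each survivor attach its incidence vector with respect to $\mathcal B$, followed by a unit coordinate of its own. These vectors have squared norm at most $d+1$. Apply Lemma 1(iii) to the rescaled differences within the pairs, and let the signs decide which member of each pair is kept.

Write $S=S'\cup S''$, where $S'$ is the union of members of $\mathcal B$, and let $x_j$ be the current weight of $S''$. The signed counts of $S'$ and $S''$ are inner products with vectors of norms at most $\sqrt M$ and $\sqrt{2^jx_j}$. By a union bound, some choice of signs has the following two properties for all $S$. The weight of $S'$ changes by at most $C2^{-j}\sqrt{M\lambda}$, and
$$|x_{j-1}-x_j|\le C2^{-j/2}\sqrt{x_j\lambda}.$$
The latter implies $|\sqrt{x_{j-1}}-\sqrt{x_j}|\le C2^{-j/2}\sqrt\lambda$. Sum both bounds over $j=j_0,\dots,1$ and use $x_{j_0}\le M$. □

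### 4.3 Proof of Proposition 2 for $T\le L^3$

In this range we obtain the smaller bound $D_0:=CL^{1/5}q^5$. Let $k$ be an odd integer in $[L^{2/5},L^{2/5}+2]$, and put $w=\max(4,k/\sigma)$. We first consider the random choice
$$\tau_\ell=\lfloor iT/k+\ell/\sigma+\zeta\rfloor\bmod LT.$$
Here $i$ is uniform on $\{0,\dots,kL-1\}$, and $\zeta$ is an independent sum of $2q$ independent uniform variables on $[0,w]$.

Fix $Q,r,W,\gamma$ and put $U=\min(Q,T)$, so that $|W|\le U$. Because $k$ is odd, $iT/k$ modulo $Q$ is uniform on the multiples of $U/k$. Let $B(x)=\mathbb P[x\le\zeta<x+1]$ and $e(x)=e^{2\pi\sqrt{-1}\,x}$. By Poisson summation, the probability that $(m,\ell)$ is a hit is
$$\rho(m,\ell)=\frac U{kQ}\sum_{i\in\mathbb Z}B\Big(m-r-\frac\ell\sigma-\frac{iU}k\Big)=\frac1Q\sum_{h\in\mathbb Z}\widehat B(\omega_h)\,e\Big(\omega_h\Big(m-r-\frac\ell\sigma\Big)\Big),\tag{6}$$
where $\omega_h=hk/U$. The function $B$ vanishes outside $[-1,2qw]$. Moreover $\widehat B(0)=1$ and $|\widehat B(\omega)|\le\min(1,(\pi w|\omega|)^{-2q})$.

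We truncate $\gamma$ to $[0,L]$, which does not change $D_Q$. This preserves the first bound in (5) and replaces the second by $6\sigma$. To see this, write the truncation as $\gamma^+-(\gamma-L)^+$. Each of these two positive parts has second difference at least $-|\Delta^2\gamma|$, by convexity, and its second differences have partial sums at most $\sigma$.

*The mean.* We claim that $|\mathbb E D_Q(W,r,\gamma)|\le CqL^{1/5}$. The term $h=0$ of (6) cancels $1/Q$. Put
$$H:=\frac U{kw}\le\frac{\sigma T}{k^2}\le qL^{1/5}.$$
The terms with $|h|>H$ contribute at most $2L\pi^{-2q}(1+H)=O(1)$.

For $0<|h|\le H$, the frequency $\omega=\omega_h$ satisfies $|\omega|\le1/4$ and $|\omega|/\sigma\le1/k$. Hence
$$\sum_{0\le\ell<\gamma(m)}e(-\omega\ell/\sigma)=\frac{1-e(-\omega\gamma(m)/\sigma)}{1-e(-\omega/\sigma)}+O(1),$$
with a denominator of modulus at least $4|\omega|/\sigma$. The terms $O(1)$ contribute $O(H)$ in all.

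It remains to bound $\sum_{m\in W}e(f(m))$ for $f(m)=\omega m$ and for $f(m)=\omega(m-\gamma(m)/\sigma)$. In both cases $\Delta f/\omega$ lies in $[1/2,3/2]$ and has total variation at most 6. Write
$$e(f(m))=\frac{e(f(m+1))-e(f(m))}{e(\Delta f(m))-1}$$
and sum by parts, as in the Kusmin–Landau inequality. This bounds the sum by $C/|\omega|$. These frequencies therefore contribute at most
$$\frac CQ\sum_{h\ne0}\frac\sigma{\omega_h^2}\le\frac{C\sigma T}{k^2}\le CqL^{1/5},$$
which proves the claim.

*Decomposition into rectangles.* For a dyadic block $A\subset[0,T)$ meeting $W$, define its *gap* as the set of pairs $(m,\ell)$ with
$$m\in A\cap W,\qquad\min_{A\cap W}\gamma\le\ell<\max_{A\cap W}\gamma .$$
Call $A$ *active* if its gap has positive $\rho$-weight. Let $w_0$ be the power of two in $(w/8,w/4]$.

If $A$ is active and $|A|\ge w_0$, then by (5) and (6) there is $m\in A\cap W$ such that $x(m):=m-r-\gamma(m)/\sigma$ is within $Cq|A|$ of $(U/k)\mathbb Z$. The increments of $x$ lie in $[1/2,3/2]$. So the multiple of $U/k$ nearest to $x(m)$ takes $O(k)$ values as $m$ runs over $W$, and each value accounts for $O(q)$ blocks of a given length. There are thus $O(kq)$ active blocks of each length.

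Starting from $[0,T)$, bisect the active blocks as long as they are longer than $w_0$. This yields a partition into $O(kq^2)$ blocks, of which only $O(kq)$ are active, all of length $w_0$. If $w_0=1$, their gaps are empty. Otherwise $w=k/\sigma$, and each of these gaps involves at most $k$ ranks. Conditioning on $\zeta$ shows that a given rank has a hit in $A\cap W$ with probability at most $|A\cap W|/Q+1/k$. The gaps therefore have total weight $O(kq)$.

Consequently, the region under $\gamma$ is a disjoint union of $O(kq^2)$ rectangles and a set of weight $O(kq)$.

*Rounding.* Two $T$-curves with the same order and the same $j$, whose parameters $R,\nu,y$ agree entrywise to within $L^{-6}$, differ by at most 1 on $[0,T)$. Only $|y|\le L$ needs to be considered. Choosing representatives and shifting them by $\pm1$, we see from (2) that it suffices to treat $e^{O(q^3)}$ curves. There are $L^{O(1)}$ choices of $Q,r,W$.

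Apply Lemma 3 to the pairs $(\ell,\tau)$, grouped by $\ell$ and weighted by the law of $\tau_\ell$. Let $\mathcal S$ consist of the sets of pairs that produce a hit in $W$ under $\gamma$. Each pair produces at most one, since $|W|\le Q$. Let $\mathcal B$ consist of the sets
$$\{(\ell,\tau):\ \ell\in A,\ \tau\bmod Q\in A'\},$$
where $A\subset[0,L)$ and $A'\subset[0,Q)$ are dyadic blocks and $Q\le LT$ is a power of two. Then $d=O(q^3)$, and each rectangle corresponds to a disjoint union of $O(q^2)$ members of $\mathcal B$. So $M=O(kq^4)$ and $\lambda=O(q^6)$. The selected values give $D_Q$ within $O(\sqrt k\,q^5+q^6)$ of its mean, and the bound $D_0$ follows. □

### 4.4 Proof of Proposition 2 for $T>L^3$

Write $T=GL^3$, and let $\tau'_\ell$ be the values found for the epoch $L^3$. We take $\tau_\ell=G\tau'_\ell+\epsilon_\ell$, with $0\le\epsilon_\ell<G$ to be chosen.

*The case $Q\ge GL$.* Here any choice works. Write $r=Gr'+r''$ with $0\le r''<G$. The hits $(m,\ell)$ correspond bijectively to the hits $(m',\ell)$ of $\tau'$, with modulus $Q/G$ and residue $r'$, through $m=Gm'+\epsilon_\ell+r''$.

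Let $W'$ be the set of $m'$ with $[Gm',Gm'+2G)\subset W$. At most four other values of $m'$ can give hits in $W$, and each carries at most $D_0+1$ hits.

The sequence $m'\mapsto\gamma(Gm')$ is an $L^3$-curve. Indeed its matrix is $R^G$, and subsampling multiplies each bound in (5) by at most $G$. Also $|\gamma(m)-\gamma(Gm')|\le G\sigma\le1$. Comparing with the curves $\gamma(Gm')\pm1$ on $W'$ gives $|D_Q|\le CD_0$.

*The case $Q<GL$.* Now $\gamma$ varies by at most $\sigma Q\le1$ on $W$, so by (2) we may take it constant. A set of *type* $(j,i)$, with $0\le i\le q$, consists of the ranks $\ell$ in an interval $A$ for which the binary digits of $\tau_\ell$ in positions $j,\dots,j+i-1$ have prescribed values. Let $\eta(j,i)$ be the largest deviation of the size of such a set from $2^{-i}|A|$. Then $\eta(j,0)=0$. By Section 4.3, $\eta(j,i)\le2D_0$ when $2^j\ge G$ and $2^{j+i}\le GL$.

Choose the digits of the $\epsilon_\ell$ from the highest position down. For position $j$, apply Lemma 1(ii) to the sets of the types $(j+1,i)$, $i<q$, with $A$ dyadic. Each rank lies in $q(q+1)$ of them. Decomposing arbitrary intervals $A$ into dyadic blocks, we obtain
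$$\eta(j,i+1)\le\tfrac12\eta(j+1,i)+Cq^3 .$$
By induction, $\eta(j,i)\le CD_0$ for all types with $2^{j+i}\le GL$.

The hits in $W$ come from the ranks for which $\tau_\ell\bmod Q$ lies in a cyclic interval. That interval lies between two unions of $O(q)$ dyadic blocks of length at least $Q/L$, whose sizes differ by at most $2Q/L$. Each block defines a set of one of the above types. Hence $|D_Q|\le CqD_0$. □

## 5 Continuous Time Markov Chains

### 5.1 Uniformization

Let $A=(a_{i,j})$ be a generator on $E$, and let $P=I+A/\Lambda$. Uniformization estimates $\mu^0e^{tA}$ by
$$\widehat\mu(t):=\sum_{n\ge0}e^{-\Lambda t}\frac{(\Lambda t)^n}{n!}\,\mu^n .$$

**Corollary 2** *Suppose that $A$ has a stationary law bounded below by $\kappa>0$, and that $\Lambda\ge2\max_i|a_{i,i}|$. Then $\sup_{t\ge0}\|\widehat\mu(t)-\mu^0e^{tA}\|$ satisfies the upper bounds of Theorem 1(a) and (b), for the respective drivers, with $K=6N^3/\kappa$. The constants depend neither on $\Lambda$ nor on the sizes of the rates.*

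*Proof.* Lemma 2 applies to $P$. The error is an average of the errors $\mu^n-\mu^0P^n$. □

### 5.2 Two service phases in series

Consider the chain $2\to1\to3$, with both rates equal to 1 and state 3 absorbing. Uniformize it with rate $\Lambda=1/p\ge2$. By coupling, $\|(\delta_j-\delta_i)P^s\|$ is, for each arc $(i,j)$, at most twice the probability that the chain started from 2 is not absorbed at step $s$. The mean absorption time is $2/p$, so $P\in\mathcal P(3,4)$.

Put
$$J=[1-p,1),\qquad t_n=\frac{np}{1-p},\qquad\beta_n=L(1-p)^n,\qquad\mathcal E=1+L\,\mathrm{Err}(\mathbf u,P).$$
If $\mu^0\{1\}=a$ and $\mu^0\{2\}=b$, then $L(\mu^0P^n)\{1\}=\beta_n(a+bt_n)$. For $t_n\le1$ we have $L/3\le\beta_n\le L$. On this chain, Proposition 1 has a converse.

**Lemma 4** *Suppose that $\mathcal E\le L/100$. Let $\gamma(n)=\beta_n(a+bt_n)$ with $1/10\le a\le1/2$ and $0\le b\le1/5$. Then $|D(W,J,\gamma)|\le9\mathcal E$ for every window $W$ on which $t_n\le1$.*

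*Proof.* Start the method from fractions $a',b'$ that are multiples of $1/L$, with $|b'-b|\le1/L$ and $4\mathcal E/L\le a'-a\le5\mathcal E/L$. The exact occupation of state 1 lies between $\gamma+\mathcal E$ and $\gamma+6\mathcal E$, so the simulated one is at least $\gamma$. Hence every pair $(n,\ell)$ with $n\in W$, $\ell<\gamma(n)$ and $u_{n,\ell}\in J$ causes an absorption.

The number of absorptions during $W$ is within $2\mathcal E$ of $p$ times the sum of the exact occupations. Since $p|W|\le1$, we get $D(W,J,\gamma)\le9\mathcal E$. The opposite bound follows in the same way, with $a'$ below $a$. □

**Proposition 3** *For all large $L$, every $\Lambda\ge L^{2/5}$ and every driver, this chain has $\mathrm{Err}(\mathbf u,P)\ge cL^{-4/5}$. In particular, Theorem 1(c) holds.*

*Proof.* We may assume that $\mathcal E\le\sqrt L$. Map the pair $(n,\ell)$ to the point
$$(t,y)=\big(t_n,\ 10\ell/\beta_n-3-t_n\big).$$
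Lemma 4 then covers the regions under all lines $y=a+bt$ with $|a|\le2$ and $|b|\le1$.

On $\Omega=[0,1]\times[-1,1)$, let $Z$ be the counting measure of the points with $u_{n,\ell}\in J$. Let $\nu$ be $p$ times the counting measure of all the points in $\Omega$, and put $\xi=Z-\nu$. Lemma 4 gives $Z(\Omega)\ge\nu(\Omega)-C\mathcal E\ge cL$.

Consider the parallelograms
$$\Pi=\{|t|\le\alpha,\ |y-bt|\le\alpha'\},\qquad\alpha,\alpha'\in[0,1],\quad|b|\le1.$$
Up to its boundary, the intersection of $\Omega$ with a translate of $\Pi$ is a signed sum of boundedly many regions covered by Lemma 4. So $|1_\Pi*\xi|\le C\mathcal E$ almost everywhere, and this function is supported in a fixed bounded set. Write $\eta=\omega_1+b\omega_2$. Then
$$|\widehat{1_\Pi}(\omega)|=\frac{|\sin(2\pi\alpha\eta)\sin(2\pi\alpha'\omega_2)|}{\pi^2|\eta\,\omega_2|}.$$
Plancherel's formula, averaged over $\alpha,\alpha',b$, gives
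$$\int|\widehat\xi|^2\,V\,d\omega\le C\mathcal E^2,\qquad V(\omega):=\int_{-1}^1\frac{db}{(1+\eta^2)(1+\omega_2^2)}.\tag{7}$$

Next put $X=L^{2/5}$ and $Y=5L^{3/5}$. For $|b|\le1/2$, define
$$f_b(t,y):=(1-X|t|)^+\,1\{|y-bt|\le1/Y\}.$$
Since $p\le1/X$, for large $L$ we have
$$f_b*\nu\le p\Big(\frac2{pX}+1\Big)\Big(\frac L{5Y}+1\Big)\le\frac16 .$$
Also $\int f_b^2=\frac23\int f_b$ and $\int f_b=2/(XY)$. Dropping the nonnegative cross terms in $(f_b*Z)^2$, we obtain
$$\int(f_b*\xi)^2\ge Z(\Omega)\Big(\int f_b^2-\frac13\int f_b\Big)=\frac{2Z(\Omega)}{3XY}\ge c.\tag{8}$$

We claim that
$$\int_{-1/2}^{1/2}|\widehat{f_b}(\omega)|^2\,db\le C\Big(\frac{X^2}{Y^2}+\frac1X\Big)V(\omega).\tag{9}$$
We have
$$|\widehat{f_b}|^2\le CX^2\max(X,|\eta|)^{-4}\max(Y,|\omega_2|)^{-2}.$$
If $|\omega_2|\le X$ or $|\omega_1|\ge|\omega_2|$, then $|\omega_2|\le\max(X,2|\eta|)$ for $|b|\le1/2$. Thus $(1+\eta^2)(1+\omega_2^2)\le C\max(X,|\eta|)^4$, which gives (9) through its first term. Otherwise $|\omega_2|>X$ and $\eta$ vanishes for some $b\in[-1,1]$, so $V\ge c|\omega_2|^{-3}$. The left side of (9) is then at most $CX^{-1}|\omega_2|^{-3}$, which gives the second term.

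Integrating (9) against $|\widehat\xi|^2$ and using (7) and (8) gives $c\le C\mathcal E^2L^{-2/5}$. □

### 5.3 Sequences and independent nets

The same chain completes the proof of Theorem 1(a). It also shows what is lost when the steps are randomized independently.

**Proposition 4** *Let $L=2^q$ be large.*

(i) *If $q$ is even and $\Lambda=L$, some $(0,2)$-sequence in base 2 gives $\mathrm{Err}(\mathbf u,P)\ge cL^{-1/2}$.*

(ii) *Let $\Lambda=2L$, start all copies in state 1, and use an independently scrambled $(0,q,2)$-net in base 2 at each step. Then $\operatorname{Var}\mu^L\{1\}\ge1/(32L)$.*

*Proof.* (i) Put $h=\sqrt L$ and take any $(0,2)$-sequence in base 2. Each product of dyadic blocks of $h$ steps and $h$ ranks contains exactly one pair with $u_{n,\ell}\in J$.

For $n<L$, the curve $\gamma=\beta_n/4$ crosses at least $h/8$ dyadic blocks of $h$ ranks. Its slope is at most $1/4$ in modulus, so it stays in each of them during a whole dyadic block of $h$ steps. Let $(n,\ell)$ be the pair in the resulting square. Within this block of ranks, apply to the first coordinates of the whole sequence the digital shift that takes $\ell$ to $\lfloor\gamma(n)\rfloor$.

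These shifts permute the dyadic intervals of each length, so we still have a $(0,2)$-sequence. At least $h/8$ pairs with input in $J$ now lie between the curves $\beta_n(1/4\pm3/L)$, whereas the sum of the terms $|J|$ between them is $O(1)$. Lemma 4 gives $\mathcal E\ge ch$.

(ii) Each input is uniform, and at most one input per step lies in $J$. So $c_n=L\mu^n\{1\}$ decreases by one with conditional probability $pc_n\le1/2$, and is otherwise unchanged. Hence
$$\operatorname{Var}c_{n+1}\ge(1-p)^2\operatorname{Var}c_n+\tfrac14(1-p)^n .$$
Since $(1-p)^L\ge1/2$, we obtain $\operatorname{Var}c_L\ge L/32$. □

## 6 Conclusions

For chains with a bounded number of states and bounded local divergence, the balance of a $(t,2)$-sequence across steps makes the sorted method converge uniformly in time, independently of the spectral gap. On this class the best exponent for inputs fixed in advance is $4/5$. Thus the Monte Carlo rate can be beaten at all times simultaneously, while the rate $1/L$ cannot be reached.

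The results determine exponents and are not practical error estimates. The constant in Proposition 1 is very large, and we have not tried to reduce the power of the logarithm. The driver of Section 4 comes from an existence proof, and we report no numerical experiments. The lower bounds concern the laws $\mu^n$; we do not know whether the Poisson averages of Section 5.1 allow a better exponent. An explicit optimal driver, and the true dependence on $N$ and $K$, remain to be found.
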